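# Constant-Range Sensing Makes Offline Time-Independent Path Planning Complete on Undirected Graphs with at Least Three Free Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies offline path planning for agents that have no clocks, exchange no messages and leave no marks. In OTIMAPP (Offline Time-Independent Multi-Agent Path Planning), such agents follow fixed paths under an arbitrary fair schedule, and many feasible instances have no solution. We allow one more ability: before a move, an agent may wait until the occupied vertices within distance 16 form a prescribed pattern. We prove that, on connected undirected graphs with at least three free vertices, every instance that can be solved by moving agents one at a time then has a time-independent solution, computable in polynomial time. For deterministic agents, range one is insufficient in general, and so is unlimited range with one free vertex. The result concerns feasibility, and the solutions are not optimized for travel time.

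## 1 Introduction

A plan for multi-agent path finding (MAPF) relies on agents passing shared vertices in the intended order. Real agents do not keep to a timetable, so the order is usually enforced at runtime by a monitor or by messages [Ma et al., 2017; Hönig et al., 2019].

Okumura, Bonnet, Tamura and Défago [2022] asked what is possible without this support. In their problem, OTIMAPP, each agent receives a path and advances whenever it is activated and its next vertex is vacant. All agents must arrive under every fair schedule. They proved that finding such paths is NP-hard on directed graphs, and on undirected graphs when paths must be simple. They also observed that methods with runtime support solve instances that have no OTIMAPP solution, and left closing this gap as future work.

How much runtime support does it take? Consider two agents that must exchange leaves of a star with four leaves. OTIMAPP has no solution (Theorem 4.1), but a proximity sensor resolves the instance. The first agent moves to a spare leaf. The second waits until it sees that leaf occupied and then crosses. The first waits until its old leaf is occupied and then finishes.

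It is far from clear that this generalizes. The sensor does not identify agents. An agent may sleep through any finite amount of activity, so it cannot count passing traffic. It can answer a signal only by moving, and a crowded graph has almost no room for that. Nevertheless, sensing of constant range turns out to be enough. The contributions fall into two groups.

▶ *We analyze what occupancy sensing can and cannot enforce.* Section 3 gives a sufficient condition for a sequence of moves to be executable under every fair schedule. We meet it by sweeping the agents alternately with three vacancies and with two. Every sweep moves every agent and looks locally different from the previous sweep, so the sweeps serve as a clock. Section 4 gives feasible instances that defeat all deterministic controllers, one family for range one and one instance with a single free vertex.

▶ *We give a complete polynomial-time solver.* Section 5 proves the main theorem: on a connected undirected graph with at least three free vertices, **every feasible instance has a time-independent solution with sensing range 16**, and one can be found in polynomial time. The range does not depend on the number of agents, the degrees or the lengths of corridors. In this setting, a central controller with perfect communication solves no additional instance.

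Technical proofs are in the appendix, and Section 6 discusses earlier work.

## 2 Problem Definition

An *instance* consists of a connected simple undirected graph $G=(V,E)$ and $N$ agents, with distinct starts $s_i$ and distinct goals $g_i$. It has $k=|V|-N$ *free vertices*. A *move* takes one agent to an adjacent vacant vertex, and a *motion* is a finite sequence of moves. The instance is *feasible* if some motion takes every agent from its start to its goal.

The set of occupied vertices is the *layout*. The *view of range $r$* from a vertex $v$ is the part of the layout within distance $r$ of $v$. A *guarded path* for agent $i$ is a walk from $s_i$ to $g_i$ in which each move may carry a *guard*, namely a view of range $r$ from the vertex being left.

A *schedule* is an infinite sequence of agents. It is *fair* if it contains each agent infinitely often. An activated agent makes its next move if the target is vacant and its current view equals the guard, if there is one. Otherwise it stays. A *solution of range $r$* is a family of guarded paths that all agents complete under every fair schedule. OTIMAPP is the case without guards.

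**Other notations.** Every motion $\mu$ has a reverse $\mu^{-1}$, and we concatenate motions from left to right. Two motions with the same first and last layouts are *equivalent* if they take each agent to the same vertex. Motions along a single simple path preserve the order of the agents on it, so they are equivalent whenever their end layouts agree.

**Rationale and remarks.** As in OTIMAPP, activations are atomic and an agent enters only a vacant vertex. Feasibility is therefore necessary for any execution method. An agent stores only its guarded path and its progress along it. A view shows neither identities nor intentions.

## 3 Solution Analysis

### 3.1 Cued Motions

**Definition 3.1 (cued move).** Let $X_0,X_1,\dots$ be the layouts of a motion. Suppose the move from $X_t$ to $X_{t+1}$ is made by an agent that has stood on $v$ since time $t_0$. The move is *cued* if the view of range 16 from $v$ in $X_t$ differs from that in $X_\tau$ for all $t_0\le\tau<t$.

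A move that directly follows a move of the same agent is always cued.

**Lemma 3.2 (sufficient condition).** *A motion from the starts to the goals in which every move is cued yields a solution of range 16.*

*Proof.* Give each agent its own moves, each guarded by the view just before it. Suppose the first $t$ moves have been executed. Move $t+1$ is enabled. Every other unfinished agent stands where it will make its next move. That move is cued, so its guard fails now. Hence only move $t+1$ can happen, and by fairness it does. ∎

### 3.2 Laps

Consider a connected graph $H$ in which every vertex holds an agent, apart from two or three *holes*. The set of holes is the *state*. A *step* moves an agent into an adjacent hole.

For two holes, define a graph $D(H)$ whose vertices are states and whose edges are steps. It joins $\{h,u\}$ to $\{h,v\}$ whenever $H$ has a simple path $h,\dots,u,v$ with at most five edges, and it has no isolated vertices. Thus $D(H)$ is the union of $D(T)$ over the spanning trees $T$ of $H$. A state of degree one is *pendant*.

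**Definition 3.3 (lap).** A *lap* is a cycle of steps, with no repeated state, during which every vertex is a hole at some time. A leaf $x$ is *good* for the lap if

- the states containing $x$ are consecutive, and
- every other vertex is a hole in some state not containing $x$.

The states containing $x$ then form the *$x$-interval*. The rest of the lap, from the last state of the interval to its first, is the *$x$-round*.

A three-hole lap of a tree is *tight* if its holes are always pairwise within distance 5 and, whenever one hole is a leaf, the other two are within distance 4. With $x$ omitted from its states, the $x$-interval of a tight lap of $T$ is a path in $D(T-x)$.

The next two lemmas are proved in Appendix A by polynomial-time constructions.

**Lemma 3.4 (two holes).** *Let $H$ be connected with at least four vertices.*

1. *$D(H)$ consists of a 2-connected graph, its* core, *and pendant states attached to the core.*
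2. *$D(H)$ contains a lap.*

**Lemma 3.5 (three holes).** *Let $T$ be a tree with at least five vertices, and let $x$ be a leaf. There is a tight lap for which $x$ is good. It can be chosen to satisfy any one of the following:*

1. *a given second leaf is also good;*
2. *some step of the $x$-round moves an agent into a given vertex $Q\ne x$;*
3. *the $x$-interval contains two non-pendant states of $D(T-x)$.*

### 3.3 Patrols and Passages

To handle agents with small gaps between them, we run laps on groups of vertices. A *frame* partitions a connected set of vertices, its *region*, into *cells*. A cell is one vertex or two adjacent vertices. Each cell holds at most one agent, and the empty cells are the holes. States and steps now refer to the graph of cells. To perform a step, an agent takes a shortest route through the two cells to a chosen vertex of the empty one.

Fix two cells $x,h$ of a frame with three holes, and let $P$ be one of $\emptyset$, $\{x\}$, $\{x,h\}$. A state is *clustered over $P$* if it contains $P$ and its other holes are pairwise within distance 5. It is *clustered* if this holds for one of the three sets.

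**Lemma 3.6 (recognition).** *Let the current state $Z$ be clustered over $P$, and consider an agent whose cell is adjacent to a hole $a\in Z\setminus P$.*

1. *Its view differs from the view from the same vertex in any clustered state $Y\ne Z$.*
2. *If $Z$ was reached by a step from a clustered state, the agent sees both cells of that step.*

*Proof.* A path through eight cells needs at most 15 edges. Hence the agent sees every cell within distance 6 of $a$, already with range 15.

Let $Y$ be clustered over $P'$ and agree with $Z$ on all cells within distance 5 of $a$. Then $Z\setminus P\subseteq Y$. If $P\subseteq P'$, this gives $Z\subseteq Y$. Otherwise $P'\subseteq P$, so $a\in Y\setminus P'$. All of $Y\setminus P'$ then lies within distance 5 of $a$, which gives $Y\subseteq Z$. Both states have three holes, so $Y=Z$. This proves (1).

It also shows that the preceding step changed a cell within distance 5 of $a$, which proves (2). ∎

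Say that an agent *remembers* a state if another agent took a step from that state while the first stood on its present vertex. Lemma 3.6 gives the following rule.

> A step into $a$ is cued if every state that the mover remembers is clustered and differs from the current state.

Part (1) covers the times before the current state was reached. Part (2) covers the time when the previous mover had entered its new cell but had not yet stopped.

A *patrol* follows a tight lap of a spanning tree of the cell graph. It begins with a full round of one good leaf and ends with a full round of a possibly different good leaf. A single round may serve as both.

A *passage* joins two patrols. The first ends with a hole at its leaf $x$, and the second begins with a hole at its leaf $x'$. Removing $x$ from the first frame and $x'$ from the second must leave the same cell graph $H$. The passage moves only the two holes of $H$, and is of one of two kinds.

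- A *long* passage takes a shortest path in $D(H)$ to a lap $\Gamma$, goes around $\Gamma$ at least once, and takes a shortest path from $\Gamma$ to its final state.
- A *short* passage lies between two executions of the same $x$-round and repeats no state. For one fixed cell $h$, each of its steps either belongs to $D(H)$ or keeps a hole at $h$.

**Lemma 3.7 (alternation).** *In an alternating sequence of patrols and passages, every step after the first round is cued.*

*Proof.* During an $x$-round, every cell other than $x$ is a hole in a state without $x$, and the occupant of $x$ leaves in the last step. Therefore:

(∗) At the end of an $x$-round, agents remember only states of that round that do not contain $x$.

Similarly, after a full circuit of $\Gamma$, they remember only states of that circuit.

Patrol states are clustered over $\emptyset$. In the frame of an adjacent patrol with leaf $x$, passage states are clustered over $\{x\}$ or $\{x,h\}$. For each step, the set can be chosen so that the step enters a hole outside it. It remains to show that no mover remembers the current state.

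*A. Steps from a state of a passage.* These include the first step of the next patrol. By (∗), only repetitions within the passage matter. A short passage has none. In a long passage, two occurrences of a state are separated by a full circuit of $\Gamma$, during which the mover's cell is emptied.

*B. Other steps of a patrol.* During the first round, the current state does not contain the leaf of that round, whereas every state of the preceding passage does. After the first round, the passage is forgotten by (∗).

Every other remembered state belongs to the same lap, either in this patrol or in the round before a short passage. At an earlier occurrence of the current state, the lap took the same step and emptied the mover's cell. So the mover does not remember that occurrence. ∎

## 4 Limits of Sensing

The lower bounds allow much more than guarded paths. A *controller* knows the instance and has unlimited memory. At each activation it receives the agent's view and deterministically decides whether and where to move.

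**Theorem 4.1 (impossibility).** *In each of the following cases, there is a feasible instance on which any family of controllers fails under some fair schedule:*

1. *one free vertex and unlimited range;*
2. *any given number $k\ge2$ of free vertices and range one.*

*Proof.* For (1), take a triangle $v,p,q$ with a leaf attached to $v$. Agent $z$ starts and ends at $v$, and the agents at $p,q$ must exchange places. They can do so while $z$ waits on the leaf.

For (2), take a star with center $v$ and $k+1$ leaves. Agent $z$ and one other agent must exchange leaves. They can do so through a spare leaf.

In either instance, consider the run in which only $z$ is activated. If $z$ is on $v$ infinitely often, insert activations of the others at those times. They can never move, and the schedule is fair.

Otherwise, $z$ eventually stays forever on a leaf, which is not its goal. From that leaf, all views with $v$ vacant are identical. Run $z$ until this stay begins, and then activate the others in round-robin order.

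If $v$ is vacant infinitely often, insert activations of $z$ at those times. It receives the same views as when running alone, so it stays. If not, insert its activations only after $v$ has become permanently occupied. Both schedules are fair, and $z$ never arrives. ∎

## 5 Solver

**Theorem 5.1 (completeness).** *There is a polynomial-time algorithm that takes an instance on a connected undirected graph with at least three free vertices and returns a solution of range 16 if the instance is feasible. Otherwise it returns FAILURE.*

The solver gathers the agents, rearranges them and disperses them. Until the final proof, assume that $N\ge2$, $k\ge3$ and $G$ is not a cycle.

### 5.1 Gathering and Dispersing

In this part it does not matter which agent ends up where.

**Lemma 5.2 (opening and closing).** *One can compute in polynomial time a frame $W$ of $N+3$ one-vertex cells, a cell $x_0$, and two motions:*

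- *an* opening, *which begins in the start layout and ends with an $x_0$-round on $W$;*
- *a* closing, *which begins with an $x_0$-round on $W$ and ends in the goal layout.*

*If they are joined by alternating passages and patrols, the first and last passages being long, every move of the result is cued.*

*Proof.* Fix a spanning tree of $G$. In this proof, adjacency and distance refer to that tree, so regions and cell graphs are trees. Agents outside the region are *dormant*.

To *complete* a frame, repeat the following while some dormant agent is within distance 2 of the region. Take a nearest one, and add a cell consisting of its vertex and the vacant vertex in between, if there is one. This adds no hole.

*A. The first frame.* If two agents are within distance 4, extend the path between them to a subtree with exactly three vacant vertices. Otherwise, let one agent walk toward another until it first comes within distance 4 of some agent, and take the path between these two. The walk is cued because nobody else moves.

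Make each vertex of the subtree a cell and complete the frame. It has three holes and at least five cells.

*B. The first patrol.* Name the holes $h_1,h_2,h_3$ so that the path from $h_1$ to $h_2$ avoids $h_3$. Move the first hole along that path until it is next to $h_2$. Move these two holes, at most two cells apart, until the three holes occupy consecutive cells.

From there, we can reach any tight lap $\Lambda$ through states of diameter at most 5. Indeed, a state of $\Lambda$ can be drawn together into three consecutive cells. Three consecutive holes can be moved to any other such triple by successive rearrangements within four connected cells.

Erase the loops of this walk and cut it at its first state on $\Lambda$. Call the result the *entry path*. Follow it, and then follow $\Lambda$ until a full round of the desired leaf has ended.

Both states of each step are clustered over the same set $\{h_3,h_2\}$, $\{h_3\}$ or $\emptyset$. A state can recur only on $\Lambda$, where the same step is taken each time. So no mover remembers the current state.

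We must also exclude views from the walk in A. Until its last move, the walker is at distance at least 5 from all other agents, hence outside the frame. The frame then has four consecutive empty cells. A mover whose target is one of these sees all four, and they are no longer all empty. Any other target was occupied during the walk. So all steps are cued.

*C. Changing the frame.* We use three changes.

- *Grow:* add a vacant outside vertex to an adjacent one-vertex cell.
- *Drop:* the reverse of a grow.
- *Slide:* pass a vacant vertex from a two-vertex cell to an adjacent one-vertex cell.

We run a patrol on each frame, apply the change at its end, and continue with a long passage. The leaf $x$ shared by the two patrols is a leaf cell not involved in the change. One exists because two adjacent cells cannot both be leaves. Lemma 3.5(1) supplies the laps.

Every cell is emptied during a patrol. By choosing where entering agents stop, we can therefore make the dropped or passed vertex vacant.

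For a grow or a drop, the proof of Lemma 3.7 applies in the larger frame.

A slide increases distances between cells by at most one. By tightness, the passage therefore starts in $D(H)$ for the new cell tree $H$ without $x$. To compare passage states with states of the preceding patrol, merge the two cells involved into one cell of capacity two, and count holes with multiplicity. Both frames give the same merged frame. The proof of Lemma 3.6 holds in it with 16 edges in place of 15. So movers still distinguish the states containing $x$ from those without $x$, and Lemma 3.7 carries over.

We can eliminate a two-vertex cell by *discarding* any chosen leaf $\ell$ of the region. Take the two-vertex cell nearest to $\ell$, slide toward $\ell$ until $\ell$ lies in a two-vertex cell, and drop $\ell$.

*D. Collecting dormant agents.* We maintain that every vertex within distance 2 of a dormant agent is outside the region and has never changed its occupancy. This holds after B.

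Discard leaves until all cells have one vertex. If dormant agents remain, grow the region by the next vertex $y$ on a shortest path to a nearest one. Let $Q$ be the cell containing $y$. If $y$ is at distance at least 3 from all dormant agents, discard a leaf other than $y$ and repeat. The distance to the dormant agents has decreased.

Otherwise $y$ is at distance 2 from a dormant agent, and it has always been vacant. Let $z_1,\dots,z_m$ be the neighbors of $y$ that are adjacent to dormant agents. They too have always been vacant. For each $z_i$, choose a neighbor $w_i$ holding a dormant agent.

Let the patrol on this frame be one $x$-round containing a step into $Q$, by Lemma 3.5(2). Keep $y$ vacant until that step, and let its mover stop on $y$. Then insert the moves $w_1\to z_1,\dots,w_m\to z_m$.

The first inserted move is cued by the first occupation of $y$. Each later one is cued by the first occupation of $z_{i-1}$. The mover of the next step has $Q$ within distance 15, by the proof of Lemma 3.6. It therefore sees $z_m$, and its step remains cued.

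At the end of the round, add the cells $\{z_i,w_i\}$, complete the frame, and continue with a long passage. The old agents and the $m$ woken agents satisfy (∗).

No other new cell is adjacent to an old cell. So every other new agent first steps into a new cell. That cell was never empty before this passage, so the agent's view differs from all its views before the passage. Thus Lemma 3.7 again carries over, and completion restores the invariant.

After polynomially many changes, the frame contains all agents and consists of $N+3$ one-vertex cells.

*E. The closing.* Apply the same construction to the goal layout, and call its last frame $W$. Extend the opening to $W$ by growing and discarding. First advance along the path toward $W$, then add vertices of $W$ and discard leaves outside $W$. Let $x_0$ be any leaf of $W$.

The closing goes through the frames of the goal construction in reverse order, as in C. Where that construction added cells with dormant agents, we now remove them. The corresponding passage starts in the larger frame and leads to a lap of the smaller one. During this passage and the preceding patrol, every agent entering a removed cell stops on the goal vertex of that cell. Once the lap is reached, the removed cells are all occupied and their agents never move again. The proof of Lemma 3.7 is unaffected.

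On the last frame, go around $\Lambda$ at least once and leave along the reversed entry path. The state of departure last occurred a full circuit earlier, so nobody remembers it. The later states are distinct and not on $\Lambda$. Entering agents again stop on goal vertices.

Finally, reverse the walk of A if there was one. The walker is adjacent to three consecutive holes and does not remember this state. By Lemma 3.6, its first move is cued. ∎

### 5.2 Exchangeable Agents

We next find which agents can be exchanged while all agents stay together. The operations below are used only in the analysis and need not be cued.

A *position* is a placement of all agents in a connected set $U$ of $N+2$ vertices whose two holes $u,v$ are adjacent. There are three operations.

- *Crawl.* An agent adjacent to $v$ moves through $v$ to $u$.
- *Rotation.* The edge $uv$ lies on a cycle of $G[U]$. The hole $u$ travels around the cycle to the other neighbor of $v$. This shifts everything on the cycle by one vertex.
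- *Transfer.* Let $y\notin U$, and let $T$ be a spanning tree of $G[U+y]$ with leaves $x$ and $y$. Suppose its path from $x$ to $y$ contains $u,v,z$ consecutively. The hole $u$ travels along this path to $x$, and the vacancy at $y$ travels to $z$. The new set is $U-x+y$.

Two agents are *linked* in a position if they are adjacent to the same hole. Their vertices and the two holes then span a star with three leaves. The six states of this star form a cycle, which we call a *hexagon*. Going around it exchanges the two agents.

**Lemma 5.3 (exchange classes).** *Given a position, called home, one can compute in polynomial time a list of operations leading from home to further positions, with the following property. Let $\approx$ be the equivalence relation generated by the links in these positions. Every motion in $G$ from home back to the home layout takes each agent to the home vertex of an equivalent agent.*

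**Lemma 5.4 (transfers along laps).** *For a transfer with tree $T$ and leaves $x,y$, one can construct a tight lap $\Lambda$ of $T$, with both leaves good, such that the transfer is equivalent to $\alpha\sigma\beta$. Here $\alpha$ is a walk in $D(T-y)$, $\sigma$ is a walk along $\Lambda$, and $\beta$ is a walk in $D(T-x)$.*

Both lemmas are proved in Appendix B.

### 5.3 Rearranging

Patrols permute the agents, and a cued motion cannot simply be undone. We therefore do not try to cancel these permutations. We build one long reference motion with many optional exchanges, and decide afterwards which ones to use.

*Proof of Theorem 5.1.* The case $N=1$ is trivial.

If $G$ is a cycle, feasibility requires starts and goals to have the same cyclic order. In that case, unroll the cycle and lift the goals ahead of the starts in the same order. Let everyone walk forward without guards. An agent can be blocked only by an unfinished agent, and some vertex is vacant, so all agents finish.

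In the remaining case, apply Lemma 5.2 and put $U_0=W-x_0$. Write $D(U)$ for $D(G[U])$.

*A. The control graph.* For every set $U$ that we use, attach an outside neighbor as a leaf to a spanning tree of $G[U]$, and fix a lap from Lemma 3.5(3). Let $\lambda_U$ be the round of that leaf. It leads from a state $Z'_U$ of $D(U)$ to a state $Z_U$.

Follow the opening by a long passage and $\lambda_{U_0}$. Let home be obtained from the resulting placement by a walk in $D(U_0)$ that makes the holes adjacent. Apply Lemma 5.3.

The *control graph* has one node for each set $U$ in the resulting list, standing for the layout with holes $Z_U$. Its arcs are motions of two kinds.

- A *loop* at $U$ is a short passage from $Z_U$ to $Z'_U$, followed by $\lambda_U$. We include the polynomially many loops named in B and C.
- For each listed transfer from $U$ to $U'$, an arc consists of a long passage, a patrol on the lap of Lemma 5.4, a long passage, and $\lambda_{U'}$. We include two such arcs that differ only by one extra circuit of the patrol. We also include one arc of the same form from $U'$ to $U$.

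This graph is strongly connected and has polynomial size. Any directed closed walk at $U_0$ can be followed by a long passage and the closing. By Lemma 5.2, the whole motion is then cued.

*B. The arcs generate the listed operations.* Call a motion *available* if it is equivalent to a walk in the control graph, where for now arcs may also be traversed backwards.

We first show that every closed walk at $Z_U$ in $D(U)$ is available. Let $S$ and $S'$ be the first and last core states on the interval from $Z_U$ to $Z'_U$. They are distinct by Lemma 3.5(3).

We use the $st$-numbering theorem [Even and Tarjan, 1976]. For distinct vertices $S,S'$ of a 2-connected graph, one can efficiently order the vertices so that $S$ is first, $S'$ is last, and every other vertex has both an earlier and a later neighbor.

For each core state $Y$, choose increasing paths $\alpha_Y$ from $S$ to $Y$ and $\beta_Y$ from $Y$ to $S'$. Extend them to $Z_U$ and $Z'_U$ if these are pendant. For each core step $e$ from $X$ to a later state $Y$, both $\alpha_Xe\beta_Y$ and $\alpha_Y\beta_Y$ are short passages. Include their loops. Then

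$$(\alpha_Xe\beta_Y\lambda_U)(\alpha_Y\beta_Y\lambda_U)^{-1}$$

is available and equivalent to $\alpha_Xe\alpha_Y^{-1}$. These motions generate all closed walks, since visits to pendant states cancel.

A listed rotation is a simple path of states that keeps one hole fixed. Its ends are distinct core states. It contains no pendant state, because a pendant state contains a leaf of $G[U]$. Adding this path to the core preserves 2-connectivity. Repeating the argument for each listed rotation makes closed walks through the rotations available too.

Now consider a transfer from $U$ to $U'$. Combining its two arcs, forwards and backwards, changes the number of circuits of its lap by any integer. The final $\lambda_{U'}$ can be cancelled against a loop.

Together with the closed walks above, this makes $\alpha\sigma\beta$ available for every walk $\sigma$ along the lap between its two intervals. Here $\alpha$ and $\beta$ are any walks in $D(U)$ and $D(U')$ joining $\sigma$ to $Z_U$ and $Z_{U'}$. By Lemma 5.4, this covers the transfer.

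Crawls are walks in $D(U)$. Hence every motion from $Z_{U_0}$ to some $Z_U$ that consists of listed operations and walks in the current graph $D(\cdot)$ is available.

*C. Optional exchanges.* Let agents $a,b$ be linked in a listed position on $U$. Their hexagon lies in the core. By Menger's theorem, two disjoint paths join $\{S,S'\}$ to the hexagon and meet it only at their ends. Completing them through either side of the hexagon gives two short passages. Include both loops. Their results differ by a single exchange.

Consider the motion that goes to the listed position, continues along the hexagon to the path from $S$, and follows that path backwards to $Z_U$. It is available by B. After it, the results of the two loops differ by exchanging exactly $a$ and $b$.

To eliminate backward arcs, form the *pair graph*. Its vertices are $(U,\{p,q\})$, where $p,q$ are distinct occupied vertices in the layout of node $U$. Its arcs record where control arcs take the two occupants.

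Every control arc lies on a directed closed walk. Such a walk permutes the pairs, so repeating it eventually returns any pair. Thus every arc of the pair graph lies on a directed cycle, and each weak component is strongly connected.

Consequently, after *any* directed walk from $U_0$, a further directed walk brings $a,b$ to a place where two loops differ by exchanging them. Breadth-first search in the pair graph finds one of polynomial length.

*D. Choosing the exchanges.* Write down the list of linked pairs $N^2$ times. Build a directed walk that, for each entry in turn, brings that pair to its optional exchange and takes the first of the two loops. Return to $U_0$, and append a long passage and the closing. This is the reference motion. It ends in the goal layout.

Name each trajectory of the reference motion after the agent that follows it. Taking the second loop at an entry exchanges the occupants of the two named trajectories from that point on. All later layouts are unchanged.

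Every permutation that preserves the classes of $\approx$ is a product of at most $N^2$ exchanges of linked pairs. To find one, take a spanning forest of the links, bring the right occupant to a leaf, delete the leaf, and repeat. So every such permutation is realized by a choice of loops.

Suppose the instance is feasible, and trajectory $b$ ends at $g_a$. Some motion leads from home to the placement with every agent at its own goal. Follow it by the reference motion in reverse, back to home. This takes $a$ to the home vertex of $b$, so $a\approx b$ by Lemma 5.3.

The required permutation therefore preserves the classes. Choose the loops accordingly and apply Lemma 3.2. If the required permutation does not preserve the classes, the instance is infeasible and we return FAILURE. All the objects constructed have polynomial size and are found in polynomial time. ∎

## 6 Related Work

*Runtime support.* The execution model, without guards, and the motivating question are due to Okumura et al. [2022]. Ma et al. [2017] and Hönig et al. [2019] preserve the order of a MAPF plan through communication. Okumura et al. [2021] plan online through interactions between agents, and Sahin and Ozay [2020] execute given paths with drinking-philosophers protocols. These methods let many agents move at once, but agents must exchange information beyond occupancy.

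*Partial observation.* Zhu and Lin [2023] compute communication-free policies for grid agents with a limited field of view, and conjecture that range two is as good as any larger range. Their agents act synchronously and stop at their goals, and their policies must work from all starts. Our theorem concerns a different model and does not settle their conjecture.

*Signalling by movement.* This idea is established in distributed robotics. Dieudonné et al. [2009] encode messages in the movements of robots in the plane. Di Luna et al. [2017] form a mobile machine from a few asynchronous robots with limited visibility and use it to collect others, as our opening does. Both work in continuous space, where there is room to signal. Mesa-Barrameda et al. [2013] disperse identical asynchronous robots using constant visibility and no messages. Here the agents have individual goals on an arbitrary connected graph, and all signalling may have to share three vacancies.

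*Pebble motion.* Feasibility under central control is decidable in polynomial time [Kornhauser et al., 1984]. The exchange at a junction is classical and underlies Push and Swap [Luna and Bekris, 2011] and Push and Rotate [de Wilde et al., 2014]. Lemma 5.3 adapts the corridor analysis of this literature to operations that keep the agents together. The new part is enforcing such motions through anonymous local views.

## 7 Conclusion

On connected undirected graphs with at least three free vertices, occupancy sensing of range 16 closes the feasibility gap between offline time-independent planning and central control. It also makes planning polynomial.

Three questions remain. The smallest sufficient range lies between 2 and 16. The case of exactly two free vertices is open. Finally, our construction moves one agent at a time, and we do not know how closely guarded paths can approach the travel time of an optimal MAPF plan.

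# Appendix

## A Proofs of Solution Analysis

### A.1 Proof of Lemma 3.4(1)

*A. Trees.* In a tree with at least four vertices, a state is pendant exactly when it consists of a leaf and its neighbor of degree two. No two pendant states are adjacent or have a common neighbor.

For a path with consecutively numbered vertices, consider the 4-cycles

$$\{i,j\},\ \{i+1,j\},\ \{i+1,j+1\},\ \{i,j+1\}\qquad(2\le j-i\le4).$$

They cover all steps except the two at pendant states, and they are connected through common steps. Their union is therefore 2-connected.

Now let the tree have a *junction*, a vertex of degree $d\ge3$. The steps within a junction and its neighbors form a subdivision of $K_d$, which is 2-connected.

Every step takes place on a leaf-to-leaf path, and each such path contains a junction. If the path has three vertices, its steps lie in the subdivision. Otherwise its core shares a step with the subdivision of every junction on it. Any two junctions lie on a common leaf-to-leaf path, so all these pieces lie in one block. The only remaining steps are those at pendant states.

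*B. General graphs.* For a cycle $C$ of $H$, consider the steps $\{a,b\}\leftrightarrow\{a,c\}\leftrightarrow\{b,c\}$ for consecutive vertices $a,b,c$ of $C$. They form $K_{2,4}$ if $|C|=4$, and a cycle otherwise. In both cases they form a 2-connected graph.

If a spanning tree contains all but one edge of $C$, this graph shares two states with the core of that tree. For $|C|\ge4$, take two states whose holes are at tree distance two. For $|C|=3$, at most one of the three states is pendant.

Any two spanning trees are connected by edge exchanges, so all their cores lie in one block $B$ of $D(H)$. A state outside $B$ is pendant in every $D(T)$ containing it, so all its neighbors are in $B$. With two neighbors it would belong to $B$. It is therefore pendant. ∎

### A.2 Proof of Lemma 3.4(2)

We prove a stronger statement: *every tree with at least four vertices has a two-hole lap $\Gamma$ whose holes stay within distance 4 and for which every leaf is good.*

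*A. Construction.* Root the tree at any leaf, order the children arbitrarily, and list the vertices in preorder as $v_0,\dots,v_m$. Let $e_i$ be the edge from $v_i$ to its parent, and put $e_{m+1}=e_1$. We regard these edges as states.

To go from $e_i$ to $e_{i+1}$, take the path $p_0,\dots,p_L$ whose first and last edges they are. Start with holes at $p_0,p_1$. Advance the front hole if it is not at $p_L$ and the holes are less than 4 apart. Otherwise advance the rear hole. Stop at $\{p_{L-1},p_L\}$.

If $v_{i+1}$ is a child of $v_i$, this is a *descent*. Its only intermediate state consists of a first child and its grandparent. Otherwise it is an *ascent*, which climbs from the leaf $v_i$. An ascent ends with one downward edge, except the final one, which ends at the root.

*B. Repeated states.* Each $e_i$ occurs once, and intermediate states have their holes at distance at least two. Different descents have different intermediate states.

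An intermediate state of an ascent determines that ascent. If the path between its holes bends, the ascent ends at the later of the two children at the bend. If it does not bend, its edges are climbed by the ascent, and each edge is climbed only once.

A descent can thus share an intermediate state only with an ascent, at $\{p_0,p_2\}$ or $\{p_{L-2},p_L\}$. In the first case, the leaf $p_0$ is both a first and a last child. In the second case, the ascent is the final one and $v_1$ has only one child.

In both cases the repetition is a visit to a pendant state followed by an immediate return. Deleting these visits leaves a cycle $\Gamma$ without repeated states.

*C. Good leaves.* A leaf $x$ is a hole only in the consecutive states around the place where the construction visits its edge. Let $v\ne x$.

If $v$ is a leaf, its edge is a state without $x$. If that state was deleted, the neighboring state contains $v$ and a non-leaf.

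If $v$ is not a leaf, either it has an edge to a non-leaf or the tree is a star with at least three leaves. In both cases some surviving edge contains $v$ but not $x$. ∎

Every $x$-interval of $\Gamma$ has at least two states. A single state would have the same predecessor and successor on the cycle.

### A.3 Proof of Lemma 3.5

*A. Construction.* Choose a leaf $\rho$ and hang $T$ from it. Take a lap $\Gamma$ of $T-\rho$ from A.2, and call its two holes the *pair*. The *span* of a step of $\Gamma$ is the shortest path containing the three vertices involved. It has at most four edges.

Add a third hole, the *escort*. During each step of $\Gamma$, it stays at the parent of the highest vertex of the span.

Let $Z$ be a state of $\Gamma$, and let $c$ be the highest vertex on the path between its holes. The two steps at $Z$ require the escort at the parent or the grandparent of $c$. If their requirements differ, insert one step of the escort. This defines $\Lambda$. The escort is the only hole that is an ancestor of both others, so no state repeats.

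The escort is at the grandparent of $c$ only when the pair is within distance 3. So it is always within distance 5 of both holes of the pair. If one of those is a leaf, it is not $c$, and the other is within distance 4 of the escort. If the escort is a leaf, the other two holes are the pair. This gives the distance bounds for tightness.

*B. Good leaves and property (1).* Every leaf $x\ne\rho$ is good. Indeed, it is good for $\Gamma$, the escort never visits it, and the escort is at $\rho$ whenever the pair contains the neighbor $\rho'$ of $\rho$.

If $T$ is a path, $\rho$ is good too. The escort is at $\rho$ precisely for the steps of $\Gamma$ that touch its $\rho'$-interval, and these are consecutive. At least two consecutive states of $\Gamma$ lie outside that interval, so each outside state occurs with the escort away from $\rho$. These states cover all vertices except $\rho$ and $\rho'$. The escort visits $\rho'$ when it leaves $\rho$.

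For (1), choose $\rho$ different from both given leaves. If that is impossible, $T$ is a path and both leaves are good.

*C. Property (2).* Choose $\rho\ne x$, and also $\rho\ne Q$ unless $T$ is a path with ends $x,Q$. The vertex $Q$ is a hole at some time of the $x$-round. It suffices to show that $Q$ is also occupied at some time of the round, since we may reverse $\Lambda$.

Suppose a hole stays at $Q$ throughout. It cannot belong to the pair, because the $x$-interval of $\Gamma$ would then begin and end at $\{x,Q\}$. So it is the escort. The escort visits $\rho$ during the round, so $Q=\rho$ and $T$ is a path.

Write this path as $x,q,w,\dots,\rho$. The round contains the step of $\Gamma$ between $\{x,w\}$ and $\{q,w\}$. Since $T$ has at least five vertices, its span avoids $\rho'$. The escort is therefore not at $\rho$, a contradiction.

*D. Property (3).* Choose $\rho\ne x$. The $x$-interval is a path containing at least one step of $\Gamma$. By the description of pendant states in A.1, (3) can fail only if the interval is a single step $\{\ell,p\}\leftrightarrow\{\ell,w\}$. Here $\ell$ is a leaf of $T-x$, and $p$ has exactly the neighbors $\ell,w$ in $T-x$. This step moves a hole of the pair, so the escort is at $\ell$.

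The neighbor $q$ of $x$ is occupied at both ends of the interval, so $q\notin\{\ell,p,w\}$. Thus $\ell$ and $p$ have the same degrees in $T$. The escort is an ancestor of other vertices, so $\ell=\rho$.

At the end $\{\ell,w\}$ of the interval, the adjacent step of the round moves the pair between $\{w,x\}$ and $\{w,q\}$. The highest vertex of its span is $w$. This puts the escort at $p$, a contradiction. ∎

## B Proofs for the Solver

### B.1 Proof of Lemma 5.3

We list all operations used below.

*A. Anchors.* Take a spanning tree $T_0$ of the home set that contains the edge between the holes. The *anchor* of an agent is its neighbor in $T_0$ on the way to the holes. A crawl in $T_0$ changes no anchor.

When the holes occupy a tree edge at $v$, the agents anchored at $v$ are exactly those on its tree neighbors. Hence agents with a common anchor are equivalent, and the anchors are precisely the non-leaves of $T_0$.

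Let $uv$ be a tree edge between non-leaves, and crawl the holes to it. Let $L$ and $R$ be the sets of agents on the sides of $u$ and $v$. Their anchors lie on the same respective sides. Choose $b$ anchored at $u$ and $a$ anchored at $v$. We prove that at least one of the following holds:

1. $a\approx b$;
2. in every placement reachable in $G$, the layout determines the set of vertices occupied by $R$.

This implies the lemma. If a motion back to the home layout takes one agent to the home vertex of another, no edge of type (2) separates their anchors. All edges between their anchors then have type (1).

*B. Advancing the holes.* Suppose the current set is $U$, the holes are $u,v$, agent $b$ is adjacent to $u$, and agent $a$ is adjacent to $v$.

*Case 1: $uv$ lies on a cycle $C$ of $G[U]$.* Let $a'$ and $b'$ be the agents next to $v$ and $u$ on $C$. Then $a\approx a'$ and $b\approx b'$. If $|C|=3$, then $a'=b'$, so assume $|C|\ge4$.

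If $C$ does not cover $U$, some vertex $q$ of $C$ is adjacent to an agent $c$ outside $C$. Rotating the hole next to $a'$ to $q$ links $a'$ with $c$. The same holds for $b'$.

If $C$ covers $U$, some vertex $q$ of $C$ has a neighbor $y\notin U$. Rotate the hole next to $a'$ to $q$, and let $x$ be the vertex of $b'$. Form a tree from $C$ by deleting the edge at $x$ that leads away from the holes and adding $qy$. The transfer on this tree leaves holes $q,y$, with both $a'$ and $b'$ adjacent to $q$.

Thus Case 1 always gives $a\approx b$.

*Case 2: $uv$ is a bridge of $G[U]$, and the side of $v$ has a neighbor $y\notin U$.* Take a spanning tree of $G[U]$ containing all edges at $u$ and $v$. Attach such a vertex $y$ to the side of $v$, choosing it adjacent to $v$ and attaching it there if possible. Let $x$ be a leaf in the branch at $u$ that contains $b$.

Perform the transfer. Now $b$ is on $u$, and the holes are $v$ and a neighbor $z$ of $v$.

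If $v$ has degree at least three in $G$, it has a neighbor in $U$ other than $u,z$. The agent $c$ there has not moved. It equals $a$ or was linked with $a$, and it is now linked with $b$. So $a\approx b$.

If $v$ has degree two, then $a$ has moved from $z$ to a neighbor of $z$. Repeat the case distinction with $(v,z)$ in place of $(u,v)$. The agents ahead of the holes are still exactly $R$.

*Case 3: neither case applies.* Then $uv$ is a bridge of $G$. Its side containing $v$ consists of $v$ and exactly $|R|$ other vertices.

The repetitions follow consecutive vertices of degree two. Since $G$ is not a cycle, there are fewer than $|V|$ of them.

*C. Separation.* Run B from the original edge in both directions. Unless $a\approx b$, both runs end in Case 3. Together they trace a path $w_0,\dots,w_j$ of bridges whose inner vertices have degree two. Beyond $w_0$ lies a set $V_L$ of exactly $|L|$ vertices. Beyond $w_j$ lies a set $V_R$ of exactly $|R|$ vertices.

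With the holes on the original edge, the following holds: $V_R$ contains no agent of $L$, $V_L$ contains no agent of $R$, and on the path all agents of $L$ precede those of $R$.

Every move preserves this. In particular, if an agent of $L$ stands on $w_j$, then $R$ fills $V_R$, so the agent cannot go further. The other end is symmetric.

Hence $R$ always occupies the occupied vertices of $V_R$ together with the required number of last occupied vertices of the path. This is (2). ∎

### B.2 Proof of Lemma 5.4

If $T$ is a path, take a lap from Lemma 3.5(1). All motions along $T$ with the same end layouts are equivalent, so any connecting walks $\alpha,\sigma,\beta$ will do.

Otherwise choose a third leaf $\rho$. In A.2, root $T-\rho$ at $y$ and order the children so that $x$ is the first leaf after $y$. Construct $\Lambda$ as in A.3.

Let $p_0=y,\dots,p_L=x$ be the path between the two leaves. Let $\sigma$ be the part of $\Lambda$ in which the pair descends along this path from $\{p_0,p_2\}$ to $\{p_{L-2},p_L\}$.

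A trip of the escort to $\rho$ avoids the span of the current step, so it commutes with that step. Thus $\sigma$ is equivalent to the following four trips, in order:

1. the escort goes to $\rho$;
2. the front hole goes to $x$;
3. the rear hole goes from $y$ to $p_{L-2}$;
4. the escort goes to its final vertex.

So $\sigma$ is equivalent to $\mu\mu'$, where $\mu$ is a two-hole motion in $T-y$, $\mu'$ is one in $T-x$, and they meet at the state $\{x,y,\rho\}$.

The transfer passes through the state $\{x,y,v\}$. Insert there a trip of the hole $v$ to $\rho$ and back. This writes the transfer, up to equivalence, as $\nu\nu'$ of the same form. It is therefore equivalent to

$$(\nu\mu^{-1})\,\sigma\,(\mu'^{-1}\nu').$$

It remains to show that a two-hole motion in a tree $S$ between states of $D(S)$ is equivalent to a walk in $D(S)$. At every state, insert a detour that draws the holes together along the path between them and then returns. Cut the motion at the moments when these detours have made the holes adjacent.

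Each piece takes place along a single simple path, between states of $D(S)$. It is therefore equivalent to a motion along that path that keeps the holes within distance 5. ∎
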